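# Stationary Points of the Regularized Nikaido-Isoda Function at the Optimal Stochastic Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

The zeros of the Regularized Nikaido-Isoda (RNI) function of a smooth zero-sum game are its first-order Nash equilibria. The analysis of Tsaknakis and Hong certifies an $\epsilon$-stationary point of this function after $O(\epsilon^{-6})$ samples, and general variance-reduced min-max solvers need order $\epsilon^{-3}$. We give a method that uses $O(\epsilon^{-2}+\nu^2D^2\epsilon^{-3})$ stochastic gradients on every game they consider. Here $D$ is the diameter of one player's constraint set, and $\nu$ measures that player's non-concavity. The cost is therefore $O(\epsilon^{-2})$ for nonconvex-concave games. The same rate holds for arbitrary unconstrained nonconvex-nonconcave games whose payoff is bounded on one side. We also show that neither exponent can be lowered.

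## 1 INTRODUCTION

We study a game in which one player minimizes $f(x,y)$ over $x\in\mathcal X$ and the other maximizes it over $y\in\mathcal Y$, using only stochastic gradients. Write $z=(x,y)$, $\mathcal Z=\mathcal X\times\mathcal Y$ and $G=(\nabla_xf,-\nabla_yf)$, and let $\mathcal N(z)$ be the normal cone of $\mathcal Z$. A *First-order Nash Equilibrium (FNE)* is a zero of the residual

$$r(z)=\operatorname{dist}\big(0,G(z)+\mathcal N(z)\big).$$

In general, even approximate FNEs require exponentially many queries (Bernasconi et al., 2026). Tsaknakis and Hong (2021) proposed to minimize the RNI function $P$, which is nonnegative and vanishes exactly at the FNEs. Their main theorem concerns the stationarity of $P$, which we measure by

$$S(z)=\operatorname{dist}\big(0,\nabla P(z)+\mathcal N(z)\big).$$

This quantity bounds their projected-gradient criterion for every stepsize, since $z=\operatorname{proj}_{\mathcal Z}(z+n)$ for $n\in\mathcal N(z)$. We ask how many stochastic gradients are needed to reach $S\le\epsilon$.

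### 1.1 Related Work

**Merit functions.** The RNI function was first used for convex games (e.g., von Heusinger and Kanzow, 2009). For nonconvex stochastic games on compact sets, Tsaknakis and Hong (2021, Theorem 1) bound the mean squared criterion by $O(1/T+\delta+n^{-1/2})$. Here $T$ is the number of iterations, $\delta$ the subproblem accuracy and $n$ the batch size. Accuracy $\epsilon$ thus takes $Tn=O(\epsilon^{-6})$ samples. Marrinan et al. (2025) report $O(\epsilon^{-4})$ for general-sum games with convex players.

**Min-max optimization.** The function $P$ is the value function of a nonconvex-strongly concave problem. Variance reduction solves such problems with exponent 3 (Luo et al., 2020; Huang et al., 2022). This is the best previous rate we know for RNI stationarity in the nonconvex classes studied here. No general-purpose solver has a smaller exponent (Arjevani et al., 2023; Zhang et al., 2026).

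Another route is to compute an $\epsilon$-FNE, because $S=O(r)$. For convex-concave games this has exponent 2 (Chen and Luo, 2024; Alacaoglu, 2026; Lee and Kim, 2026). Once one player is nonconvex, it contains nonconvex minimization and again costs $\Omega(\epsilon^{-3})$.

### 1.2 Contributions

- We prove the bound $O(\epsilon^{-2}+\nu^2D^2\epsilon^{-3})$ under assumptions weaker than those of Tsaknakis and Hong (Theorem 1). When $\nu D=O(\sqrt\epsilon)$, it lies below the lower bounds for both routes above. The reason is that $P$ is at most quadratic in $r$, so a $\sqrt\epsilon$-FNE leaves only $O(\epsilon)$ of descent in $P$.
- We prove that both terms are needed, the second up to logarithmic factors (Theorem 2). Lower bounds for minimization do not imply this, as Theorem 1 itself shows. Our proof multiplies a hard minimization problem by a game whose equilibria are hard to find.

| Games | Tsaknakis–Hong | General solvers | This work | Lower bound (this work) |
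|---|---|---|---|---|
| Compact, nonconvex-concave | $\epsilon^{-6}$ | $\epsilon^{-3}$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| Unconstrained, $f$ bounded on one side | not covered | $\epsilon^{-3}$ | $\epsilon^{-2}$ | — |
| Compact, general | $\epsilon^{-6}$ | $\epsilon^{-3}$ | $\epsilon^{-2}+\nu^2D^2\epsilon^{-3}$ | $\epsilon^{-3}/\mathrm{polylog}$ at $\nu=D=1$ |

Table 1: Samples needed for an $\epsilon$-stationary point of the RNI function.

## 2 THE REGULARIZED NIKAIDO-ISODA FUNCTION

### 2.1 RNI Formulation

**Assumption 1.** *The sets $\mathcal X,\mathcal Y$ are nonempty, closed and convex, $f$ is continuously differentiable near $\mathcal Z$, and $G$ is $\ell$-Lipschitz on $\mathcal Z$. For some $L,m\in(0,\ell]$, all the functions $f(\cdot,y)+\frac L2\|\cdot\|^2$ and $-f(x,\cdot)+\frac L2\|\cdot\|^2$ are $m$-strongly convex.*

For $u=(u_x,u_y)\in\mathcal Z$, define

$$\Psi(z,u)=f(x,u_y)-f(u_x,y)-\tfrac L2\|u-z\|^2,\qquad P(z)=\max_{u\in\mathcal Z}\Psi(z,u).$$

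Let $\bar z=\bar z(z)=(\bar x,\bar y)$ be the maximizer. With $a=(x,u_y)$ and $b=(u_x,y)$,

$$\nabla_z\Psi=(G_x(a),G_y(b))+L(u-z),\qquad \nabla_u\Psi=-(G_x(b),G_y(a))-L(u-z).\tag{1}$$

The letters $c,C$ denote positive constants that may change from line to line. In the upper bounds they depend only on $\ell/m$. Dividing $f$ by $\ell$, we take $\ell=1$ wherever $\ell$ is not displayed.

### 2.2 Properties of the RNI Formulation

**Lemma 1.** *Under Assumption 1, the map $\bar z$ is $(3/m)$-Lipschitz, and $\nabla P(z)=\nabla_z\Psi(z,\bar z)$ is $(12/m)$-Lipschitz. Moreover,*

$$\frac m2\|z-\bar z\|^2\le P(z)\le\frac{r(z)^2}{2m},\qquad |S(z)-r(z)|\le3\|z-\bar z\|.\tag{2}$$

*Proof.* The map $(z,u)\mapsto(a,b)$ permutes coordinates, so $\nabla\Psi$ is 3-Lipschitz. Since $\Psi(z,\cdot)$ is $m$-strongly concave, the first claims follow from the optimality conditions and Danskin's theorem.

Strong concavity at $\bar z$ and $\Psi(z,z)=0$ give the lower bound on $P$. Since $\nabla_u\Psi(z,z)=-G(z)$, every $n\in\mathcal N(z)$ satisfies

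$$\Psi(z,u)\le-\langle G(z)+n,u-z\rangle-\tfrac m2\|u-z\|^2.$$

This gives the upper bound. The last inequality holds because $\nabla_z\Psi(z,z)=G(z)$. □

Near regular equilibria, stationarity of $P$ is as strong as the FNE condition. Put $\mathcal T=G+\mathcal N$.

**Proposition 1.** *Let Assumption 1 hold. Suppose that $\|t-t'\|\ge\mu\|z-z'\|$ whenever $t\in\mathcal T(z)$, $t'\in\mathcal T(z')$ and $\|t\|,\|t'\|,\|z-z'\|\le\varrho$. Then $r(z)\le m\varrho/5$ implies $r(z)\le(1+3/\mu)S(z)$.*

*Proof.* Take $e\in\nabla P(z)+\mathcal N(z)$ with $\|e\|=S(z)$, and put $v=L(z-\bar z)$. We also have $\nabla_u\Psi(z,\bar z)\in\mathcal N(\bar z)$. Regrouping the blocks of these two inclusions by (1) gives

$$v+(e_x,0)\in\mathcal T(x,\bar y),\qquad v+(0,e_y)\in\mathcal T(\bar x,y).$$

By (2), the two points are at distance $\|z-\bar z\|\le r(z)/m$, and both vectors have norm at most $5r(z)/m$. Hence $S(z)\ge\mu\|z-\bar z\|$, and (2) finishes the proof. □

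## 3 PROPOSED ALGORITHM AND THEORETICAL ANALYSIS

### 3.1 Preliminaries

**Assumption 2.** *We can draw independent samples $w$ and evaluate $G(z;w)$, where for all $z,z'\in\mathcal Z$,*

$$\mathbb E\,G(z;w)=G(z),\qquad \mathbb E\|G(z;w)-G(z)\|^2\le\sigma^2,$$
$$\mathbb E\|G(z;w)-G(z';w)\|^2\le\ell^2\|z-z'\|^2.$$

**Assumption 3.** *We have $\mathcal Y=\mathcal Y_1\times\mathbb R^{n_2}$, where either factor may be trivial, and:*

1. *$\mathcal Y_1$ has diameter at most $D$.*
2. *$f-\frac\nu2\|y_1\|^2$ is concave in $y_1$, for some $\nu\in[0,\ell]$.*
3. *The function $\Phi(x,y_2)=\max_{y_1}f$ satisfies $\Phi(x^0,y_2^0)-\inf\Phi\le\Delta$ at the initial point $z^0$.*

**Remark 1.** Every game in Theorem 1 of Tsaknakis and Hong satisfies Assumptions 1–3. In their notation, take $\ell=2L$, $m=L-\max\{L_x,L_y\}$, $n_2=0$ and some $\nu\le L_y$, and double their $\sigma^2$. Compactness makes $\Delta$ finite. The choice $L=2\max\{L_x,L_y\}$ gives $\ell/m=4$.

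The algorithm is given these parameters and bounds

$$P_0\ge P(z^0),\qquad M\ge\sigma+\ell D+\sqrt{\ell\Delta}+r(z^0).$$

Replacing $f(z)$ by $\ell M^{-2}f(Mz/\ell)$ and $\epsilon$ by $\epsilon/M$ makes $\ell=M=1$. We describe and analyze the algorithm in these units.

### 3.2 Algorithm

Phase 1 looks for a coarse equilibrium. It combines smoothed gradient descent-ascent (Zhang et al., 2020) with the STORM estimator (Cutkosky and Orabona, 2019). Phase 2 descends on $P$ with the SPIDER estimator (Fang et al., 2018), in the manner of Luo et al. (2020). Lowering a function value before lowering its gradient is an idea from convex optimization (Nesterov, 2012).

A hat denotes an average over a fresh batch, shared by all terms of one formula. Estimates of $\nabla\Psi$ are formed through (1). The constants $\alpha,\gamma,\beta,\alpha',C_1,C_2$ are fixed in the proofs.

---

**Algorithm 1: Two-phase RNI descent**

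Set $g=\sqrt\epsilon$, $B=\min\{P_0,\epsilon+\nu^2D^2\}$, $N=1+\lfloor B/\epsilon^2\rfloor$ and $q=1+\lfloor\sigma/\epsilon\rfloor$. If $B=P_0$, go directly to Phase 2 from $z^0$.

**Phase 1.** For this phase only, assign $y_2$ to the minimizing player. Thus $x$ means $(x,y_2)$, $y$ means $y_1$, and the $y_2$ block of $G$ changes sign.

Set $z_0=z^0$, $c_0=x_0$, and $v_0=\widehat G(z_0)$ with batch size $\lceil g^{-2}\rceil$. For $0\le t<N_1=\lceil g^{-3}\rceil$, using batch size $\lceil C_1/g\rceil$:

$$\begin{aligned}
x_{t+1}&=\operatorname{proj}_{\mathcal X}\big(x_t-\alpha[v_t^x+2(x_t-c_t)]\big),\\
y_{t+1}&=\operatorname{proj}_{\mathcal Y}\big(y_t-\gamma[v_t^y+(\nu+g)(y_t-y_0)]\big),\\
c_{t+1}&=c_t+\beta g\,(x_t-c_t),\\
v_{t+1}&=\widehat G(z_{t+1})+(1-g^2)\big(v_t-\widehat G(z_t)\big).
\end{aligned}$$

Pass a uniformly chosen point of $z_1,\dots,z_{N_1}$ to Phase 2.

**Phase 2.** Call the starting point $z_0$ and set $u_0=z_0$. For $0\le t<N$:

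- If $q$ divides $t$, set $k_t=\widehat{\nabla\Psi}(z_t,u_t)$ with batch size $q^2$.
- Otherwise set $k_t=k_{t-1}+\widehat{\nabla\Psi}(z_t,u_t)-\widehat{\nabla\Psi}(z_{t-1},u_{t-1})$ with batch size $\lceil C_2q\rceil$.
- Set $z_{t+1}=\operatorname{proj}_{\mathcal Z}(z_t-\alpha'k_t^z)$ and $u_{t+1}=\operatorname{proj}_{\mathcal Z}(u_t+\frac m9k_t^u)$.

**Output** a uniformly chosen point $z^{\rm out}$ of $z_1,\dots,z_N$.

---

### 3.3 Theoretical Analysis

**Proposition 2.** *Under Assumptions 1–3, for any $g\in(0,1]$, Phase 1 makes at most $Cg^{-4}$ oracle calls and returns $z$ with $\mathbb E\,r(z)^2\le C(g^2+\nu^2D^2)$.*

*Proof.* See Section A.1. □

The exponent 4 is needed for our main result. The squared estimation error in Phase 1 is of order $g^2$, whereas the progress per step is only of order $g^3$, so the error cannot be charged at every step. We instead treat it as a slowly changing linear perturbation of the game, for which the updates are exact.

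**Proposition 3.** *Under Assumptions 1 and 2, for any integers $N,q\ge1$ and any random starting point $z_0$, Phase 2 makes at most $C(q^2+Nq)$ oracle calls, and*

$$\mathbb E\,S(z^{\rm out})^2\le C\Big(\frac{\mathbb EP(z_0)}N+\frac{\sigma^2}{q^2}\Big),\qquad \mathbb EP(z^{\rm out})\le C\Big(\mathbb EP(z_0)+\frac{N\sigma^2}{q^2}\Big).$$

*Proof.* See Section A.2. □

**Theorem 1.** *Let Assumptions 1–3 hold, let $0<\epsilon\le M$, and put $E=\min\{\ell P_0,\nu^2D^2\}$. Algorithm 1 makes at most*

$$C\left(\frac{M^2}{\epsilon^2}+\frac{\sigma E}{\epsilon^3}\right)$$

*oracle calls and projections. Its output satisfies*

$$\mathbb E\,S(z^{\rm out})^2\le C\epsilon^2,\qquad \mathbb E\,r(z^{\rm out})^2\le C(M\epsilon+E).$$

*Proof.* Take $\ell=M=1$. Then $B\le\epsilon+E\le2$. Phase 1 costs at most $C\epsilon^{-2}$.

The starting point of Phase 2 satisfies $\mathbb EP(z_0)\le CB$. This is immediate if Phase 1 is skipped, and otherwise follows from Proposition 2 and (2). Since $N\ge B/\epsilon^2$ and $q\ge\sigma/\epsilon$, Proposition 3 gives $\mathbb ES^2\le C\epsilon^2$ and $\mathbb EP\le C(B+\epsilon^2)$ at the output. By (2), $r^2\le C(S^2+P)$, which gives the bound on $r$.

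Finally, the cost of Phase 2 is at most a constant times

$$\Big(1+\frac\sigma\epsilon\Big)^2+\Big(1+\frac{\epsilon+E}{\epsilon^2}\Big)\Big(1+\frac\sigma\epsilon\Big)\le C\Big(\frac1{\epsilon^2}+\frac{\sigma E}{\epsilon^3}\Big).\qquad\square$$

In particular, the cost is $O(M^2/\epsilon^2)$ in each of these cases:

1. $\mathcal Y$ is compact, $f$ is concave in $y$, and $\Delta<\infty$. Here $\nu=0$.
2. The maximizing player is unconstrained and $f$ is bounded below. Here $D=0$, and no convexity or concavity is needed.
3. More generally, $\nu D\le\sqrt{M\epsilon}$. Small maximization domains were studied, for a different criterion, by Ostrovskii et al. (2021).

The mirror cases follow by exchanging the players. In all of them the output is also an $O(\sqrt\epsilon)$-FNE in mean square. If the game is regular in the sense of Proposition 1, Markov's inequality shows that the output is an $O(\epsilon)$-FNE with probability at least $0.9$ for small $\epsilon$.

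With exact gradients, the $O(\epsilon^{-2})$ iteration bound of Tsaknakis and Hong also improves.

**Corollary 1.** *If $\sigma=0$, accuracy $\mathbb ES^2=O(\epsilon^2)$ takes $O(\epsilon^{-6/5})$ gradient evaluations in case 1 and $O(\epsilon^{-1})$ in case 2.*

*Proof.* Batches of size one suffice, and from a point with $\mathbb Er^2=O(g^2)$, Phase 2 costs $O(1+g^2/\epsilon^2)$. In case 1, Phase 1 costs $O(g^{-3})$; take $g=\epsilon^{2/5}$.

In case 2, $r$ is also the residual for minimizing $f$ over $\mathcal Z$. A unit projected gradient step lowers $f$ by at least $\frac12\|z^+-z\|^2$ and gives $r(z^+)\le2\|z^+-z\|$. Hence $r\le g$ is reached in $O(g^{-2})$ steps; take $g=\sqrt\epsilon$. □

## 4 LOWER BOUNDS

We use the oracle model of Arjevani et al. (2023). In each round, a randomized algorithm chooses at most $K$ points and receives the oracle values there for one fresh sample. The number $K$ is fixed, and Algorithm 1 has $K=4$.

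Let $\mathcal G_\nu$ be the class of games on compact sets, in any dimension, that have $\|\nabla f\|\le1$ and satisfy Assumptions 1–3 with the given $\nu$ and

$$\ell=\sigma=D=1,\qquad L=\tfrac12,\qquad m=\tfrac14,\qquad\Delta=3.$$

**Theorem 2.** *Let $\epsilon$ be sufficiently small. Suppose an algorithm uses at most $n$ samples and achieves $\mathbb E\,S(z^{\rm out})\le\epsilon$ on every game in $\mathcal G_\nu$.*

1. *If $\nu=0$, then $n\ge c\,\epsilon^{-2}$.*
2. *If $\nu=1$, then $n\ge\epsilon^{-3}/\log^C(1/\epsilon)$.*

*Proof.* For part 1, take $f=\frac12(x^2-y^2)+\theta x$ on $[-\frac12,\frac12]^2$, with $\theta=\pm16\epsilon$. Let $G(z;w)=(x+w,y)$ with $w\sim N(\theta,1)$. The operator $\mathcal T$ is 1-strongly monotone, so Proposition 1 gives $|x+\theta|\le r(z)\le4S(z)$. The sign of the output $x$ therefore identifies $\theta$ with probability at least $3/4$. The two laws of $n$ samples have Kullback–Leibler divergence $512n\epsilon^2$, and Pinsker's inequality gives the claim.

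Part 2 is proved in Section A.3. □

**Remark 2.** The games in part 2 have a mean-square Lipschitz oracle, and the diameter of $\mathcal X$ grows as $\epsilon\to0$. This matches Theorem 1, which does not depend on that diameter. We do not prove part 2 for the narrower class with almost surely smooth samples and both diameters fixed.

## 5 CONCLUSION

The optimal stochastic exponent for RNI stationarity is 2 for nonconvex-concave games and 3 for general compact games. One algorithm attains both, and it also attains exponent 2 for unconstrained games bounded on one side. It remains open whether the factor $\nu^2D^2$ is sharp between the two regimes, and whether the logarithms in Theorem 2 can be removed.

## References

Alacaoglu, A. (2026). How to make the gradient mapping small for constrained stochastic min-max problems and beyond. arXiv:2609.08380.

Arjevani, Y., Carmon, Y., Duchi, J. C., Foster, D. J., Srebro, N., and Woodworth, B. (2023). Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199.

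Babichenko, Y. (2016). Query complexity of approximate Nash equilibria. *Journal of the ACM*, 63(4).

Bernasconi, M. and Castiglioni, M. (2026). The complexity of min-max optimization with product constraints. Preprint.

Bernasconi, M., Castiglioni, M., Celli, A., and Hollender, A. (2026). Min-max optimization requires exponentially many queries. arXiv:2605.13806.

Chen, L. and Luo, L. (2024). Near-optimal algorithms for making the gradient small in stochastic minimax optimization. *JMLR*, 25.

Cutkosky, A. and Orabona, F. (2019). Momentum-based variance reduction in non-convex SGD. *NeurIPS*.

Fang, C., Li, C. J., Lin, Z., and Zhang, T. (2018). SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*.

Hirsch, M. D., Papadimitriou, C. H., and Vavasis, S. A. (1989). Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 5(4).

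Huang, F., Gao, S., Pei, J., and Huang, H. (2022). Accelerated zeroth-order and first-order momentum methods from mini to minimax optimization. *JMLR*, 23.

Lee, S. and Kim, D. (2026). Accelerated algorithms for stochastic monotone inclusions with fixed queries. arXiv:2609.35631.

Luo, L., Ye, H., Huang, Z., and Zhang, T. (2020). Stochastic recursive gradient descent ascent for stochastic nonconvex-strongly-concave minimax problems. *NeurIPS*.

Marrinan, L., Shanbhag, U. V., and Yousefian, F. (2025). On the sampling-based computation of Nash equilibria under uncertainty via the Nikaido-Isoda function. arXiv:2510.23851.

Nesterov, Y. (2012). How to make the gradients small. *Optima*, 88.

Ostrovskii, D. M., Barazandeh, B., and Razaviyayn, M. (2021). Nonconvex-nonconcave min-max optimization with a small maximization domain. Preprint.

Tsaknakis, I. and Hong, M. (2021). Finding first-order Nash equilibria of zero-sum games with the regularized Nikaido-Isoda function. *AISTATS*.

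von Heusinger, A. and Kanzow, C. (2009). Optimization reformulations of the generalized Nash equilibrium problem using Nikaido-Isoda-type functions. *Computational Optimization and Applications*, 43(3).

Zhang, J., Xiao, P., Sun, R., and Luo, Z.-Q. (2020). A single-loop smoothed gradient descent-ascent algorithm for nonconvex-concave min-max problems. *NeurIPS*.

Zhang, S., Wu, Q., and Yang, J. (2026). Tight lower bounds for stochastic nonconvex-strongly-concave minimax optimization. arXiv:2609.35206.

## A SUPPLEMENTARY MATERIAL

### A.1 Proof of Proposition 2

Reassigning the unconstrained block $y_2$ changes neither $r$ nor the bounds in Assumption 2. We use the notation of Phase 1 and recall that $\sigma,D,\Delta,r(z_0)\le1$.

**The perturbed game.** Put $\xi_t=v_t-G(z_t)$ and

$$\mathcal L(x,y;c,\xi)=f(x,y)+\|x-c\|^2-\tfrac{\nu+g}2\|y-y_0\|^2+\langle\xi^x,x-c\rangle-\langle\xi^y,y-y_0\rangle.$$

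The updates of $x$ and $y$ are exact projected descent and ascent steps for $\mathcal L(\cdot,\cdot;c_t,\xi_t)$. This function is 1-strongly convex in $x$ and $g$-strongly concave in $y$, and its gradient is 3-Lipschitz.

Let $d(y;c,\xi)=\min_x\mathcal L$, attained at $\hat x$. Let $\Theta(c,\xi)=\max_yd$, with saddle point $z^*=(x^*,y^*)$. If $e$ lies in the game operator of $\mathcal L$ at $z'$, including the normal cone, then

$$\|x'-x^*\|^2+g\|y'-y^*\|^2\le\langle e,z'-z^*\rangle.\tag{3}$$

Hence $x^*$ is 2-Lipschitz in $c$, and $z^*$ is $(1/g)$-Lipschitz in $\xi$. By strong convexity, $\hat x$ is Lipschitz in $y,c,\xi$ with constants $1,2,1$. In particular $\|\hat x-x^*\|\le\|y-y^*\|\le1$.

We use the potential $V=\mathcal L-2d+2\Theta$ of Zhang et al. (2020), now as a function of $\xi$ as well. Danskin's theorem gives

$$\begin{aligned}
\nabla_xV&=\nabla_x\mathcal L(x,y),&\nabla_yV&=\nabla_y\mathcal L(x,y)-2\nabla_y\mathcal L(\hat x,y),\\
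\nabla_cV&=2(c-x)-\xi^x+4(\hat x-x^*),&\nabla_\xi V&=\big(x-c+2(x^*-\hat x),\ y+y_0-2y^*\big).
\end{aligned}$$

Thus $V$ is $C$-smooth in $(x,y,c)$ and $(C/g)$-smooth in $\xi$, and $\|\nabla_\xi V\|\le\|x-c\|+4$.

Since $\mathcal L\ge d$ and $\Theta\ge d$,

$$V\ge\Theta=\min_x\max_y\mathcal L\ge\inf\Phi-2-\|\xi\|^2.$$

At time 0, put $R=r(z_0)+\|\xi_0\|$. Then $\mathcal L\le\Phi(x_0)$. Strong convexity gives $\mathcal L-d\le R^2/2$, and concavity gives $\Theta\le\mathcal L+R$. Hence $V_0\le\Phi(x_0)+2R+R^2$. As $\mathbb E\|\xi_0\|^2\le g^2$,

$$\mathbb E[V_0-V_{N_1}]\le C+\mathbb E\|\xi_{N_1}\|^2.\tag{4}$$

**Updating $(x,y,c)$.** Drop the index $t$ and write

$$s_x=\|x^+-x\|/\alpha,\qquad s_y=\|y^+-y\|/\gamma,\qquad s=s_x+s_y,\qquad h=\|x-c\|.$$

Take $\gamma\le\alpha\le1/3$. By the projection conditions, $x^+$ has residual at most $2s_x$ for minimizing $\mathcal L(\cdot,y)$. Likewise, $z^+$ has residual at most $2s$ in the game $\mathcal L$. Strong convexity and (3) give $\|x^+-\hat x\|\le2s_x$ and $\|x^+-x^*\|\le2s/\sqrt g$. Therefore

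$$\|x-\hat x\|\le3s_x,\qquad\|\hat x-x^*\|\le4s/\sqrt g.$$

With $\xi$ fixed, smoothness bounds the change of $V$ by

$$-\alpha s_x^2-\gamma s_y^2+6\gamma s_xs_y+\beta g\Big(-2h^2+\|\xi\|h+\frac{16sh}{\sqrt g}\Big)+C(\alpha^2s_x^2+\gamma^2s_y^2+\beta^2g^2h^2).$$

Apply the inequalities

$$6s_xs_y\le36s_x^2+\tfrac14s_y^2,\qquad \|\xi\|h\le\tfrac12(\|\xi\|^2+h^2),\qquad16\sqrt g\,sh\le\tfrac12gh^2+128s^2.$$

Choose $\alpha$, then $\gamma$, then $\beta$ to be small absolute constants. The change is then at most

$$-2c_*(s^2+gh^2)+g\|\xi\|^2\tag{5}$$

for an absolute constant $c_*>0$.

**Updating $\xi$.** We have $\xi^+=(1-g^2)\xi+\zeta$. Conditionally on everything before the new batch, $\zeta$ has mean zero and

$$\mathbb E\|\zeta\|^2\le\frac{2g}{C_1}(s^2+g^4).$$

Since $\|x^+-c^+\|\le h+s$, the conditional expected change of $V$ is at most

$$g^2\|\xi\|(h+s+4)+\frac Cg\big(g^4\|\xi\|^2+\mathbb E\|\zeta\|^2\big).$$

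Add (5) and use Young's inequality, including $4g^2\|\xi\|\le2g\|\xi\|^2+2g^3$. With $C$ independent of $C_1\ge1$, this yields

$$\mathbb EV_{t+1}\le\mathbb E\Big[V_t-c_*(s_t^2+gh_t^2)+Cg\|\xi_t\|^2+\frac C{C_1}s_t^2\Big]+Cg^3.\tag{6}$$

**Summation.** All sums run over $t<N_1$, and $N_1\le2g^{-3}$. Summing $\mathbb E\|\xi_{t+1}\|^2\le(1-g^2)\mathbb E\|\xi_t\|^2+\mathbb E\|\zeta_t\|^2$ and dividing by $g$ gives

$$\frac1g\mathbb E\|\xi_{N_1}\|^2+g\sum\mathbb E\|\xi_t\|^2\le5g+\frac2{C_1}\sum\mathbb Es_t^2.\tag{7}$$

Sum (6) and insert (4) and (7). For a large absolute constant $C_1$, the terms $C_1^{-1}\sum\mathbb Es_t^2$ are absorbed, and

$$\sum\mathbb E\big(s_t^2+gh_t^2+g\|\xi_t\|^2\big)\le C.$$

The average of $\mathbb E(s_t^2+h_t^2+\|\xi_t\|^2)$ is therefore at most $Cg^2$. Removing the added terms of $\mathcal L$ from its residual gives

$$r(z_{t+1})\le4s_t+2h_t+\|\xi_t\|+(\nu+g)D.$$

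This proves the accuracy claim. The cost is $\lceil g^{-2}\rceil+2N_1\lceil C_1/g\rceil\le Cg^{-4}$. □

### A.2 Proof of Proposition 3

Put $s_t=\|z_{t+1}-z_t\|$, $h_t=\|u_t-\bar z(z_t)\|$ and $e_t=\|k_t-\nabla\Psi(z_t,u_t)\|$.

The exact ascent step contracts by the factor $\sqrt{1-m^2/9}\le1-\omega$, where $\omega=m^2/18$. Hence $\|u_{t+1}-u_t\|\le2h_t+e_t$, and Lemma 1 gives $h_{t+1}\le(1-\omega)h_t+e_t+3s_t/m$. Squaring this and using the smoothness of $P$, we obtain

$$h_{t+1}^2\le(1-\omega)h_t^2+C(e_t^2+s_t^2),$$
$$P(z_{t+1})\le P(z_t)-s_t^2/\alpha'+(3h_t+e_t)s_t+6s_t^2/m.$$

For $\alpha'$ small enough in terms of $m$, the potential $U_t=P(z_t)+h_t^2\ge0$ therefore satisfies

$$U_{t+1}\le U_t-s_t^2-\tfrac\omega2h_t^2+Ce_t^2.\tag{8}$$

A one-sample estimate of $\nabla\Psi$ has variance at most $2\sigma^2$ and mean-square Lipschitz constant at most 3. Between refreshes, the estimation error is a martingale, and each increment affects at most $q$ indices. Thus

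$$\sum_{t<N}\mathbb Ee_t^2\le\frac{2N\sigma^2}{q^2}+\frac9{C_2}\sum_{t<N}\mathbb E\big[s_t^2+(2h_t+e_t)^2\big].$$

For large $C_2$, combining this with the sum of (8) gives

$$\sum_{t<N}\mathbb E(s_t^2+h_t^2+e_t^2)\le C\big(\mathbb EU_0+N\sigma^2/q^2\big).$$

By (8), the same bound holds for each $\mathbb EU_t$ with $t\le N$. By (2), $U_0\le(1+2/m)P(z_0)$.

Finally, $-k_t^z-(z_{t+1}-z_t)/\alpha'\in\mathcal N(z_{t+1})$, so $S(z_{t+1})\le C(s_t+h_t+e_t)$. Averaging over $t$ proves both estimates. There are $\lceil N/q\rceil$ refreshes, which gives the stated cost. □

### A.3 Proof of Theorem 2, Part 2

We use two published results. Let $Q=[0,1]^d$. Call $t\in Q$ an $\eta$-fixed point of $\mathcal B:Q\to Q$ if $\|\mathcal B(t)-t\|_\infty\le\eta$.

**Fact A** (Babichenko, 2016, extending Hirsch et al., 1989). *There are absolute constants $\Lambda,\eta>0$ such that a randomized algorithm needs $2^{\Omega(d)}$ queries to find, with probability at least $1/4$, a $4\eta$-fixed point of every map $\mathcal B:Q\to Q$ that is $\Lambda$-Lipschitz in the sup norm.*

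**Fact B** (Arjevani et al., 2023, the construction for randomized algorithms behind their Theorem 3). *There are absolute constants $C_0,c_0>0$ with the following property. For every $K$, every sufficiently large integer $T$ and every $p\in(0,1]$, there is a random function $h=h_0+\|\cdot\|^2/10$ on a Euclidean space, with an unbiased gradient oracle, such that:*

1. *$h_0$ is $C_0\sqrt T$-Lipschitz.*
2. *The standard deviation and mean-square Lipschitz constant of the oracle are at most $C_0/\sqrt p$.*
3. *Any algorithm using at most $c_0T/p$ rounds, even if it also sees the values of $h$, outputs a point with $\|\nabla h\|\ge1/2$ with probability at least $1/2$.*

We first turn Fact A into a game. The use of many copies with staggered quadratic weights is due to Bernasconi and Castiglioni (2026); see also Bernasconi et al. (2026). We prove the version needed for our oracle model.

**Lemma 2.** *For large $d$ there is $g\in[d^{-C},1]$ with the following property. Each map $\mathcal B$ in Fact A defines a payoff $\varphi$ on fixed compact convex sets of diameter at most 1, such that:*

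1. *There are unbiased estimators of $\varphi-\frac32$ and $\nabla\varphi$ that use at most $d^C$ queries to $\mathcal B$. Their $L^2$ norms and mean-square Lipschitz constants are at most $1/100$.*
2. *From any point within distance $g$ of a point with residual $r_\varphi\le g$, a $4\eta$-fixed point of $\mathcal B$ can be found with at most $d^C$ queries.*

*Proof.* **Smoothing.** Put $F(t)=\mathcal B(t)-t$, extended to $\mathbb R^d$ by composing with the projection onto $Q$. Let $\varrho=\eta/(\Lambda+1)$. Let $\zeta$ have density $\chi$ proportional to $\prod_j\cos^2(\pi\zeta_j/2\varrho)$ on $[-\varrho,\varrho]^d$. For a bounded Lipschitz function $\psi$, put $\tilde\psi(t)=\mathbb E\psi(t+\zeta)$. Then

$$\nabla\tilde\psi(t)=-\mathbb E[\psi(t+\zeta)\nabla\log\chi(\zeta)],\qquad\mathbb E\|\nabla\log\chi(\zeta)\|^2=O(d).\tag{9}$$

We have $\|\tilde F-F\|_\infty\le\eta$. For $j\le d$ and $\kappa=\pm1$, let $s_{j\kappa}$ be the smoothing of $\min\{1,(\kappa F_j/\eta-1)_+\}$. It equals 0 where $\kappa F_j\le0$ and 1 where $\kappa F_j\ge3\eta$.

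Choose an integer $\Gamma=d^{O(1)}$, independent of $\mathcal B$, that bounds $d$, $1/\eta$, $\|\nabla s_{j\kappa}\|$ and $\|\tilde F\|+\sqrt d\,\|\nabla\tilde F\|$. Put $J=100\Gamma^5$ and $A=\Gamma^9$.

**The game.** Use indices $\iota=(j,\kappa,i)$ with integer $|i|\le(A+1)J$. The minimizing player chooses $t\in Q$ and points $u_\iota\in Q$. The maximizing player chooses points $v_\iota\in Q$. The payoff is

$$\varphi_0=\sum_\iota\Big[s_{j\kappa}(t)\langle\tilde F(u_\iota),v_\iota-u_\iota\rangle+\lambda_\iota\|v_\iota-u_\iota\|^2\Big],\qquad\lambda_\iota=\frac iJ-\kappa At_j.$$

We claim that $r_{\varphi_0}\le1/J$ forces $t$ or some $v_\iota$ to be a $3\eta$-fixed point. Suppose not. Put $\delta_\iota=\|v_\iota-u_\iota\|\le\sqrt d$ and $W_{j\kappa}=\sum_i\delta_\iota^2$.

If $\lambda_\iota>0$, test the residual condition by moving $u_\iota$ towards $v_\iota$. If $\lambda_\iota<0$, move $v_\iota$ towards $u_\iota$. In both cases,

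$$2|\lambda_\iota|\delta_\iota\le s_{j\kappa}(t)\Gamma+1/J.$$

For fixed $(j,\kappa)$, the weights $\lambda_\iota$ form an arithmetic progression of spacing $1/J$ that spans $[-1,1]$. Treating separately the at most two weights with $|\lambda_\iota|<1/J$, we get

$$\sum_i\delta_\iota\le C\Gamma J\log\Gamma,\qquad\text{and}\qquad W_{j\kappa}\le2d+1\ \text{ if }s_{j\kappa}(t)=0.\tag{10}$$

Now suppose $s_{j\kappa}(t)=1$ and $|\lambda_\iota|\le1$. The condition for $v_\iota$ places $F(v_\iota)$ within sup-norm distance $\eta+3\Gamma\delta_\iota+1/J$ of a normal vector to $Q$ at $v_\iota$. Since $v_\iota+F(v_\iota)\in Q$, corresponding coordinates of these two vectors have nonpositive product. Hence $\|F(v_\iota)\|_\infty\le2\eta+3\Gamma\delta_\iota$, which forces $\delta_\iota>\eta/(3\Gamma)$. There are at least $2J$ such indices, so

$$W_{j\kappa}\ge J/(5\Gamma^4)\quad\text{if }s_{j\kappa}(t)=1.\tag{11}$$

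As $t$ is not a $3\eta$-fixed point, some $(j,\kappa)$ has $\kappa F_j(t)>3\eta$. Then $s_{j\kappa}(t)=1$ and $s_{j,-\kappa}(t)=0$. By (10) and (11), for large $d$,

$$\kappa\frac{\partial\varphi_0}{\partial t_j}\le-A(W_{j\kappa}-W_{j,-\kappa})+\Gamma^2\sum_\iota\delta_\iota\le-\frac{J\Gamma^5}{10}+CJ\Gamma^4\log\Gamma<-1.$$

Moving $t_j$ in direction $\kappa$ is feasible, because $t+F(t)\in Q$. This contradicts $r_{\varphi_0}\le1/J$ and proves the claim.

**Oracle and scaling.** Each term of $\varphi_0$ and $\nabla\varphi_0$ is a polynomial times at most two smoothed factors or their derivatives. Estimate the two factors with independent copies of $\zeta$, using (9) for derivatives. The resulting estimators are unbiased. Their query costs, $L^2$ norms and mean-square Lipschitz constants are $d^{O(1)}$.

Set $\varphi(z)=\frac32+\varphi_0(Rz)/R'$, choosing first $R$ and then $R'$ as large enough powers of $d$. This gives the diameter bound and property 1. Take $g=\min\{1,R/(R'J),\varrho/R\}$. Any point of $Q$ within distance $\varrho$ of a $3\eta$-fixed point is a $4\eta$-fixed point, so testing every block gives property 2. □

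**The product game.** Choose $d=\lceil C\log(1/\epsilon)\rceil$ so that Fact A requires at least $\epsilon^{-4}$ queries. With $g$ from Lemma 2, put

$$\delta=\frac{g^2}{128},\qquad\tau=\frac{300\epsilon}{g^2},\qquad p=(100C_0\tau)^2,\qquad T=\Big\lfloor\frac{\delta}{60C_0^2\tau}\Big\rfloor.$$

For small $\epsilon$, Fact B applies, and

$$c_0T/p\ge cg^8\epsilon^{-3}\ge\epsilon^{-3}/\log^C(1/\epsilon).\tag{12}$$

On the ball $\mathcal X_0$ of radius $10C_0\sqrt T/\delta$ about the origin, define

$$H(x_0)=\tfrac32+\tfrac\tau\delta\big(h(\delta x_0)-h(0)\big).$$

On this ball $\|\nabla h(\delta x_0)\|\le3C_0\sqrt T$. It follows that $1\le H\le2$ and $\|\nabla H\|\le\sqrt\tau\le1/100$. The gradient oracle of $H$ has standard deviation at most $1/100$ and mean-square Lipschitz constant at most $\delta/100$. On the boundary, $\nabla H$ has a positive outward component, so throughout the ball

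$$\operatorname{dist}\big(0,\nabla H(x_0)+\mathcal N_{\mathcal X_0}(x_0)\big)=\|\nabla H(x_0)\|.\tag{13}$$

Give $x_0$ to the minimizing player and set

$$f\big((x_0,x),y\big)=H(x_0)\,\varphi(x,y).$$

Estimate $\nabla f$ by the product rule, using exact values of $H$ and independent estimators for $\nabla H$ and for $(\varphi,\nabla\varphi)$. The $L^2$ norm and mean-square Lipschitz constant of this oracle are below $1/4$. Also $1\le f\le4$. Hence the game belongs to $\mathcal G_1$.

**A stationary point solves one of the two problems.** Fix $z=(x_0,x,y)$ with $S(z)\le4\epsilon$. Write $\bar z=(\bar x_0,\bar x,\bar y)$ and

$$\varphi_a=\varphi(x,\bar y),\qquad\varphi_b=\varphi(\bar x,y),\qquad\vartheta=\|(\bar x,\bar y)-(x,y)\|.$$

The point $\bar y$ maximizes $H(x_0)\varphi(x,\cdot)-\frac14\|\cdot-y\|^2$. The point $\bar x$ minimizes $H(\bar x_0)\varphi(\cdot,y)+\frac14\|\cdot-x\|^2$. Their first-order conditions give $r_\varphi(\bar x,\bar y)\le\vartheta$. Comparing their objective values with those at $y$ and $x$ gives $\varphi_a-\varphi_b\ge\vartheta^2/8$.

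If $\vartheta\le g$, Lemma 2 extracts a $4\eta$-fixed point from $(x,y)$.

Otherwise put $k=x_0-\bar x_0$. Optimality of $\bar x_0$ gives $\varphi_b\langle\nabla H(\bar x_0),k\rangle\ge\frac12\|k\|^2$. By (1),

$$\nabla_{x_0}P(z)=\varphi_a\nabla H(x_0)-\tfrac12k.$$

Every normal vector at $x_0$ has nonnegative inner product with $k$. Since $\nabla H$ is $\delta$-Lipschitz and $1\le\varphi\le2$,

$$S(z)\|k\|\ge\langle\nabla_{x_0}P(z),k\rangle\ge\Big(\frac{\varphi_a-\varphi_b}{2\varphi_b}-2\delta\Big)\|k\|^2\ge\frac{g^2}{64}\|k\|^2.$$

Together with (13), this gives

$$\|\nabla H(x_0)\|\le S(z)+\tfrac12\|k\|\le33S(z)/g^2<\tau/2.$$

So in this case $\|\nabla h(\delta x_0)\|<1/2$.

**Completing the proof.** Suppose $n\le\min\{c_0T/p,\epsilon^{-3}\}$. Given query access to any $\mathcal B$ from Fact A, draw $h$ and simulate the algorithm on the product game.

By Markov's inequality, $S(z^{\rm out})\le4\epsilon$ with probability at least $3/4$. For fixed $\mathcal B$, the simulation is also an $n$-round randomized algorithm for $h$. By Fact B, its output satisfies $\|\nabla h(\delta x_0)\|\ge1/2$ with probability at least $1/2$. Both events hold with probability at least $1/4$, and then we obtain a $4\eta$-fixed point of $\mathcal B$.

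The simulation makes at most $(Kn+1)d^C<\epsilon^{-4}$ queries to $\mathcal B$, which contradicts Fact A. Hence $n>\min\{c_0T/p,\epsilon^{-3}\}$, and (12) proves the theorem. □
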